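# When are sparse projections greedy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Euclidean projections onto the simplex and onto its hyperplane can be computed by adding one coordinate at a time. We find all least-squares losses with this property. On the hyperplane, the columns of the design matrix must be collinear, or form a rectangle or a regular simplex. On the simplex, one further family with two clusters appears. We also settle the unconstrained case: forward selection equals best subset selection, for every response and every sparsity, exactly for designs of rank at most two, positively equicorrelated designs, the four diagonals of a box, and orthogonal unions of lines, planar fans and cuboctahedra. For every other design there is an open set of responses on which no nested sequence of supports is optimal.

## 1. Introduction

Let $X=[x_1,\dots,x_p]$ be a real matrix of any shape and rank. Three problems concern us.

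**Problem 1 (Simplex).** Given $y$ and $k$, minimize $\|y-X\beta\|^2$ over $k$-sparse $\beta$ with $\beta\ge0$ and $\sum_i\beta_i=1$.

**Problem 2 (Hyperplane).** Drop the constraint $\beta\ge0$.

**Problem 3 (Free).** Drop the constraint on the sum as well.

For $X=I$, Kyrillidis, Becker, Cevher and Koch [1] solved Problems 1 and 2 by two greedy algorithms, GSSP and GSHP. Both are instances of forward selection. Their exactness is unexpected, because the sum constraint couples all the coordinates. For which other matrices does the same thing happen?

*We give the complete list for each of the three problems, and show that off these lists every method that grows a single support fails.*

Among extensions of [1], Beck and Hallak [2] treat symmetric constraint sets, and Noarov et al. [3] treat separable Bregman losses. Both rely on permutation symmetry. For Problem 3, exactness on orthogonal designs is classical. For correlated designs there are recovery conditions for sparse responses [4, 5], approximation ratios [6], and optimality certificates that depend on the response [7].

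The question nearest to ours is that of Vishnevetskiy [8]. He gives conditions, some necessary and some sufficient, for the pure greedy algorithm, which does not refit its coefficients, to produce best $m$-term approximations. Greedy optimality of abstract set functions has been characterized by exchange axioms [9, 10]. We borrow restriction and contraction from that theory, but its axioms do not identify the matrices. We know of no earlier classification for any of the three problems.

**Notation.** We identify a support $S$ with its set of columns and write $S+u$ for $S\cup\{u\}$. In Problems 1, 2 and 3, $H(S)$ denotes the convex hull, affine hull and linear span of $S$, respectively. The loss of $S$ is $f(S)=\operatorname{dist}^2(y,H(S))$. The proofs also use a *conic* model, in which $H(S)$ is the cone generated by $S$. A *flat* is the affine hull of some columns in the simplex and hyperplane models, and their span in the other two.

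## 2. Preliminaries

**Basic definitions.** A support is *optimal* if it minimizes $f$ among supports of its size. *Forward selection* (FS) starts from the empty set and repeatedly adds a column $u\notin S$ that minimizes $f(S+u)$.

**Definition 1.** $X$ is *exact* if, for every $y$ and every way of breaking ties, all supports produced by FS are optimal. $X$ is *nested* if every $y\in H(X)$ admits a chain $S_1\subset\dots\subset S_p$ of optimal supports with $|S_k|=k$.

Exact matrices are nested. The responses that admit an optimal chain form a finite union of closed sets. So if $X$ is not nested, chains fail to exist on a nonempty open set.

If no single column lowers $f(S)$, then $S$ attains the global minimum, by convexity. Redundant columns therefore affect neither property, and we assume that the columns are distinct. In the free and conic models we also delete zero columns and normalize the rest. In the free model we identify $x$ with $-x$.

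**Definition 2.** We name the following configurations, up to isometry.

- A *two-cluster simplex* is a disjoint union $A\cup B$. All distances within $A$ equal $d_A$, all distances within $B$ equal $d_B$, and all distances between $A$ and $B$ equal $d\ge\max(d_A,d_B)$. Regular simplices are included.
- Unit vectors are *equicorrelated* if, after sign changes, all their inner products equal one number $\rho\in(0,1)$.
- A *fan* consists of at least two directions in a plane, such that the angular gaps between consecutive lines are at most $\pi/2$.
- A *box* consists of the four unit vectors $(\pm a,\pm b,c)$, where $a,b,c>0$.
- A *cuboctahedron* consists of the six vectors $(e_i-e_j)/\sqrt2$, $1\le i<j\le4$. It has rank three.

**Passing to smaller problems.** In the free and conic models, the *link* at a column $x$ consists of the other columns projected onto $x^\perp$, in the same model. In the hyperplane and simplex models it consists of the differences $x_j-x$, taken in the free and conic model, respectively.

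**Lemma 1.** *If $X$ is nested, then so are the set of columns in any flat and the link at any column.*

*Proof.* Let $F$ be a flat, and let $m$ be the least number of columns generating it. A dense set of points $y\in H(X\cap F)$ lie only in flats that contain $F$. For such $y$, an optimal $m$-support has zero loss by Carathéodory's theorem, so it generates $F$. The first $m$ members of an optimal chain thus lie in $F$, and any continuation within $F$ is optimal. Closedness handles the remaining $y$.

Let $H'$ and $f'$ refer to the link at $x$. If $x\in S$, then near $x$ the set $H(S)$ coincides with $x+H'(S\setminus x)$ or with $\mathbb Rx+H'(S\setminus x)$, depending on the model. Take $u$ in the hull of the link and put $y=x+\varepsilon u$, with $\varepsilon>0$ small. Then $y\in H(X)$, its only optimal singleton is $\{x\}$, and $f_y(S)=\varepsilon^2f'_u(S\setminus x)$ whenever $x\in S$. An optimal chain for $y$ gives one for $u$. ∎

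## 3. Underlying planar problems

In this section $X$ is nested and of one of the following kinds.

| Model | Surface | Sites | Edges |
|---|---|---|---|
| simplex, affine dimension 2 | plane | $x_i$ | segments joining sites |
| hyperplane, affine dimension 2 | plane | $x_i$ | lines through two sites |
| conic, rank 3, all $\langle x_i,x_j\rangle\ge0$ | unit sphere | $x_i$ | minor arcs joining sites |
| free, rank 3 | unit sphere | $\pm x_i$ | great circles through two columns |

The *carrier* of an edge is the line or great circle containing it. On the sphere we use angular distance. For unit $y\in H(X)$ the relevant angles are at most $\pi/2$, and the loss is their squared sine. Nestedness therefore gives:

**(N)** *Every point of the surface that lies in $H(X)$ has a nearest site on a nearest edge.*

### 3.1 Triangles and crossings

A triangle of sites is *empty* if no edge meets its interior. Such a triangle contains no further site. A triangle is *ultrametric* if its two longest sides are equal. A *crossing* is a point, other than a site, that lies on two edges with different carriers.

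**Lemma 2.** *Every empty triangle is ultrametric.*

*Proof.* Let $I$ be the incenter, and let the incircle touch one side at $T$. Move slightly from $I$ towards $T$. Every edge nearest to the new point passes through $T$ and has the carrier of that side. By (N) and a limit, this carrier contains a site nearest to $I$. Distance from $I$ along the carrier increases with distance from $T$, so this site is an endpoint of the side.

The same holds for all three sides, so at least two vertices are nearest to $I$. Hence the two shortest tangent lengths from the vertices are equal. Each side is the sum of the tangent lengths at its endpoints, and the claim follows. ∎

Planar ultrametric triangles are acute. On the sphere, an isosceles triangle with legs $L$ and base $B$ has base angle $\theta$ given by $\cos\theta=\tan(B/2)\cot L$. So an ultrametric triangle with sides at most $\pi/2$ has no obtuse angle, and it has a right angle only if its two longest sides equal $\pi/2$.

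**Lemma 3.** *Let $v$ be a crossing of edges with carriers $\ell,\ell'$ and unit tangents $e,e'$ at $v$. Let $\delta$ be the distance from $v$ to the nearest site.*

*(a) The two points $r_1,r_3\in\ell$ and the two points $r_2,r_4\in\ell'$ at distance $\delta$ from $v$ are sites.*

*(b) Every site lies on $\ell\cup\ell'$, except that in the free model there may be sites in the two orthogonal directions $e+e'$ and $e-e'$.*

We call $r_1,\dots,r_4$ a *rectangle* on either surface. By (a), a crossing is the midpoint of two consecutive sites on each of its carriers.

*Proof.* On the sphere $\delta<\pi/2$, because some site has positive inner product with $v$.

(a) Move a small distance $\varepsilon$ from $v$ along $\ell$, in either direction, to a point $y$. All edges through $y$ have carrier $\ell$. By (N), $y$ has a nearest site on $\ell$, and for small $\varepsilon$ this site is also nearest to $v$. In the same way $\ell'$ carries a site at distance $\delta$ from $v$, and its distance from $y$ is less than $\delta+\varepsilon$. So the nearest site to $y$ on $\ell$ cannot lie behind $v$. It lies in the direction of motion, which was arbitrary.

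(b) Use homogeneous coordinates in which, up to positive factors,
$$v=(0,0,1),\qquad r_1,r_3=(\pm1,0,1),\qquad r_2,r_4=(0,\pm1,1).$$
On the sphere the basis is $e\sin\delta,\ e'\sin\delta,\ v\cos\delta$. Let $q=(\xi,\eta,\zeta)$ be a site off $\ell\cup\ell'$. In the plane $\zeta>0$. In the conic model $\zeta\ge0$, and in the free model we choose the sign of $q$ to make it so. After relabeling, $\xi\ge\eta>0$.

The edge $qr_3$ contains $q+\xi r_3=(0,\eta,\zeta+\xi)$. If $\zeta+\xi>\eta$, this point is a crossing strictly between $v$ and $r_2$, which violates the midpoint property. Hence $\zeta=0$ and $\xi=\eta$, so $q$ has direction $e+e'$. This cannot happen in the plane. In the conic model it would give $\langle q,r_3\rangle<0$. ∎

### 3.2 The constrained models

**Proposition 1.** *In the simplex, hyperplane and conic models, one of the following holds.*

1. *The sites form an ultrametric triangle, which is equilateral in the hyperplane model.*
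2. *The sites form a rectangle.*
3. *The model is conic, and one site is orthogonal to all the others.*

*Proof.* Suppose there is a crossing $v$ and a site outside its rectangle. After relabeling, let $q$ be the first site beyond $r_1$ on $\ell$. By Lemma 3(b), the two carriers of any crossing cover all sites. One of them must be $\ell$, which has three sites, and the other then contains $r_2$ and $r_4$. So $v$ is the only crossing.

The triangle $qr_1r_2$ contains neither $v$ nor a further site, so it is empty. Its angle at $r_1$ is supplementary to an acute base angle of $vr_1r_2$. This contradicts Lemma 2, so a crossing forces case 2.

Suppose there is no crossing. Triangulate the convex hull using all sites. Every triangle is empty, and so has no obtuse angle. Consider adjacent triangles $abc$ and $abd$, if there are any. Their union is not a strictly convex quadrilateral, since $cd$ would then cross $ab$. So both angles at one shared vertex, say $a$, are right.

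The model is therefore conic, and $a$ lies between $c$ and $d$. The sides $ac$ and $ad$ are shorter than $\pi/2$, so $b$ is at distance $\pi/2$ from $a,c,d$. Thus each triangle has a unique vertex orthogonal to the other two, and adjacent triangles share it. By connectedness we are in case 3.

Otherwise there is a single triangle $abc$. In the hyperplane model, repeat the argument of Lemma 2 at the excenter opposite $a$. Two vertices are nearest to it, and $a$ has the strictly longest tangent. The tangents from $b$ and $c$ are therefore equal, so $|ab|=|ac|$. By symmetry the triangle is equilateral. ∎

### 3.3 The free model

Call a configuration *split* if it consists of a fan and the normal to its plane.

**Proposition 2.** *A nested configuration of rank three in the free model is split, an equicorrelated triple, a box or a cuboctahedron.*

*Proof.* When discussing incidences we identify antipodal points.

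*No crossing.* By the Sylvester–Gallai theorem, a finite noncollinear set in the real projective plane has a line with exactly two of its points, say $q$ and $q'$. Every line through two other sites must pass through $q$ or $q'$. The three sides of a triangle of other sites cannot all do so. It follows that all sites but one, $z$, lie on a great circle.

List the sites on this circle cyclically as $q_1,\dots,q_{2m}$, with $m\ge2$. Any $m$ consecutive gaps sum to $\pi$, and the triangles $zq_iq_{i+1}$ are empty. If $z$ is a pole of the circle, Lemma 2 bounds every gap by $\pi/2$, and $X$ is split.

Otherwise $D=\max_i\operatorname{dist}(z,q_i)>\pi/2$, and the maximum is attained at one site or at two consecutive sites. By Lemma 2, the two gaps flanking the maximizers both equal $D$. As $2D>\pi$, there must be two maximizers, and $m=2$. The maximizers and $-z$ are then at mutual distance $\pi-D<\pi/2$, so they form an equicorrelated triple.

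*A crossing exists.* Choose orthonormal coordinates in which $v=e_3$ and
$$r_1=(a,b,c),\quad r_2=(a,-b,c),\quad r_3=(-a,-b,c),\quad r_4=(-a,b,c).$$
The exceptional directions in Lemma 3(b) are $e_1=r_1r_4\cap r_2r_3$ and $e_2=r_1r_2\cap r_3r_4$.

Suppose one of them, say $e_2$, is not a site. Then it is a crossing, with exceptional directions $e_1$ and $e_3$. Lemma 3(b), applied at both crossings, confines the sites to $r_1,\dots,r_4,e_1$. If $e_1$ were a site, the two triangles with vertices $e_1$, $r_1$ and one of $(a,-b,c)$, $(a,b,-c)$ would be empty. Lemma 2 would give $1-2b^2\ge a$ and $1-2c^2\ge a$. Their sum is $2a^2\ge2a$, which is false. So $X$ is a box.

Now suppose $e_1$ and $e_2$ are both sites. Any seventh site $q$ may be assumed to lie on $r_1r_3$. The line $r_1r_2$ carries only the sites $r_1,r_2,e_2$. The lines from $r_4$ to these three meet $r_1r_3$ at $r_1,v,r_3$. Hence $qr_4$ meets $r_1r_2$ at a crossing. The sites $r_3$ and $e_1$ lie on neither line and are not orthogonal, contradicting Lemma 3(b).

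So there are six sites, and $e_1e_2$ crosses $r_1r_3$ in the direction $(a,b,0)$. Lemma 3(a) there gives $a=b$ and $c=\sin(\pi/4)$. The vectors $e_1,e_2,(\pm\frac12,\pm\frac12,\frac1{\sqrt2})$ form a cuboctahedron. ∎

## 4. Greedy selection from two queues

Two of our families are handled by one argument. Given two queues of columns, let $S_{ij}$ consist of the first $i$ members of one and the first $j$ of the other, whenever these exist and are disjoint. Consider the condition
$$f(S_{i,j+1})\le f(S_{i+1,j})\ \Longrightarrow\ f(S_{i+1,j+1})\le f(S_{i+2,j}).\tag{Q}$$

**Lemma 4.** *Suppose (Q) holds, and also holds with the queues exchanged. If a run of FS reaches $S_{ij}$ through sets of this form, then $f(S_{ij})\le f(S_{i'j'})$ whenever $i'+j'=i+j$.*

*Proof.* By symmetry assume $j'<j$. The run moved from $S_{i_0,j'}$ to $S_{i_0,j'+1}$ for some $i_0\le i<i'$. So the premise of (Q) holds at $(i_0,j')$. Repeated use of (Q) gives $f(S_{i'-1,j'+1})\le f(S_{i'j'})$. Now induct on $j-j'$. ∎

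Below, $S=S_{ij}$, the next two members of the first queue are $u,u'$, and the next member of the second is $v$.

**Proposition 3.** *Equicorrelated matrices are exact for Problem 3, and regular simplices are exact for Problem 2.*

The second assertion is the correctness of GSHP [1], with arbitrary tie-breaking. The gain formula below extends the one in [1], and the reduction to the two ends of a sorted list is as in [2].

*Proof.* In both cases, minimizing $f$ amounts to maximizing
$$F(S)=\sum_{l\in S}w_l^2-\frac{\big(\sum_{l\in S}w_l-\lambda\big)^2}{|S|+\kappa}.$$
In the first case, inverting the Gram matrix gives $w=X^{\top}y$, $\lambda=0$ and $\kappa=(1-\rho)/\rho$. In the second we may take $X=I$, so that $w=y$, $\lambda=1$ and $\kappa=0$. If $n=|S|+\kappa>0$, then
$$F(S+u)-F(S)=\frac n{n+1}(w_u-\mu_S)^2,\qquad \mu_S=\frac{\sum_{l\in S}w_l-\lambda}{n}.$$
If $n=0$, then $F(\{u\})=2w_u-1$.

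So FS always takes a largest or a smallest remaining entry. Let the two queues read the sorted entries from the top and from the bottom, with ties ordered to match the run. When the entries are distinct, no member of an optimal support lies between two unselected entries. Hence some $S_{ij}$ is optimal at every size, and by continuity this remains true with ties.

It remains to check (Q). This is trivial if $w_u=w_v$. Otherwise, for $n>0$, the premise says that $\mu_S\ge(w_u+w_v)/2$. Since $\mu_{S+u}$ is a convex combination of $\mu_S$ and $w_u$,
$$\mu_{S+u}\ge(w_u+w_v)/2\ge(w_{u'}+w_v)/2,$$
which gives the conclusion. The exchanged condition is symmetric. For $n=0$ the premise of (Q) forces $w_u=w_v$, and the exchanged conclusion holds because $\mu_{\{v\}}=w_v-1$ lies below every entry. ∎

**Proposition 4.** *Two-cluster simplices are exact for Problem 1.*

*Proof.* Put $a=d_A^2/2$, $b=d_B^2/2$ and $c=d^2-a-b$, so that $c\ge|a-b|$. Up to isometry,
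$$x_l=\sqrt a\,e_l\ \ (l\in A),\qquad x_l=\sqrt b\,e_l+\sqrt c\,e_0\ \ (l\in B).$$
Order each cluster by decreasing $y_l$. As in [1], moving a column's weight to an unused earlier column of its cluster cannot raise the loss. It lowers the loss if the weight is positive and the two entries of $y$ differ. So some $S_{ij}$ is optimal at every size. With ties ordered suitably, FS also follows the queues until it reaches the global minimum. By symmetry it suffices to prove (Q).

*Step 1: $S$ empty.* Here $f(v)\le f(u)\le f(u')$. The midpoint of $x_u$ and $x_v$ has loss at most $f(u)-d^2/4$. Every point between $x_u$ and $x_{u'}$ has loss at least $f(u)-d_A^2/4$. This proves (Q). Assume from now on that $S\ne\emptyset$.

*Step 2: residual correlations.* Let $\tilde u,\tilde u',\tilde v$ be the residuals of the three columns from the affine hull of $S$. Put $N=ja+ib+ijc$, $P=b+jc$ and $R=a+ic$. Then
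$$\|\tilde u\|^2=\|\tilde u'\|^2=a+\frac{aP}N,\quad \|\tilde v\|^2=b+\frac{bR}N,\quad \langle\tilde u,\tilde u'\rangle=\frac{aP}N,\quad\langle\tilde u,\tilde v\rangle=\frac{ab}N.$$
To see this for $i,j\ge1$, let $\bar x_A,\bar x_B$ be the centroids of the two parts of $S$, and let $g=\bar x_A-\bar x_B$, so that $\|g\|^2=N/(ij)$. The vectors $g$, $x_u-\bar x_A$, $x_{u'}-\bar x_A$ and $x_v-\bar x_B$ are orthogonal to all differences within either part. The last three have inner products $-a/i,-a/i,b/j$ with $g$. Removing their components along $g$ gives the formulas. If $ij=0$, subtracting the one centroid gives the same formulas.

Let $t$ be the cosine between $\tilde u$ and $\tilde u'$, and $s$ the cosine between $\tilde u$ and $\tilde v$. Then
$$t=\frac P{N+P},\qquad s^2=\frac{ab}{(N+P)(N+R)}.$$
We claim that $0<s\le t<1$. The middle inequality reads $P^2(N+R)\ge ab(N+P)$. For $j\ge1$ it follows from $P\ge\max(a,b)$ and $R\ge a$. For $j=0$ it reduces to $b+c\ge a$.

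*Step 3: positivity.* By the optimality conditions, the weights of a projection have the form $[y_l/\sqrt a-\tau_A]_+$ on $A$ and $[y_l/\sqrt b-\tau_B]_+$ on $B$. Thus, if an available column has weight zero, later columns of its cluster have weight zero too, and making more of them available changes nothing.

Suppose (Q) fails:
$$f(S+v)\le f(S+u),\qquad f(S+u+u')<f(S+u+v).$$
In the projection onto $H(S+u+v)$, the weight of $u$ is positive. Otherwise adding $u'$ would change nothing, contrary to the second inequality. Since projections are unique,
$$f(S+u+u')<f(S+u+v)<f(S+v)\le f(S+u).$$
So the weight of $v$ is also positive, and hence all weights are. Moreover, each of $u'$ and $v$ improves the projection onto $H(S+u)$, so all weights of that projection are positive too. These two projections are therefore projections onto affine hulls.

*Step 4: comparison.* Let $r$ be the residual of $y$ from the affine hull of $S$. Let $\theta_u,\theta_{u'},\theta_v$ be its components along the unit vectors in the directions $\tilde u,\tilde u',\tilde v$. Step 3 gives $\theta_u>0$, $\theta_v>s\theta_u$ and $\theta_{u'}>t\theta_u$. The ordering of the queue gives $\theta_{u'}\le\theta_u$. Also
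$$\|r\|^2-\theta_v^2\le f(S+v)\le f(S+u)=\|r\|^2-\theta_u^2,$$
so $\theta_v\ge\theta_u$. Consequently
$$\begin{aligned}f(S+u)-f(S+u+v)&=\frac{(\theta_v-s\theta_u)^2}{1-s^2}\ \ge\ \theta_u^2\,\frac{1-s}{1+s}\ \ge\ \theta_u^2\,\frac{1-t}{1+t}\\&\ge\frac{(\theta_{u'}-t\theta_u)^2}{1-t^2}\ \ge\ f(S+u)-f(S+u+u').\end{aligned}$$
This contradicts the failure of (Q). ∎

## 5. Main results

### 5.1 Classification for the simplex

**Theorem 1.** *For Problem 1 the following are equivalent: $X$ is nested; $X$ is exact; the columns are collinear, form a rectangle, or form a two-cluster simplex.*

*Proof. The listed configurations are exact.* Proposition 4 covers two-cluster simplices. For collinear columns, FS reaches the global minimum within two steps.

For the rectangle $(\pm a,\pm b)$, reflect so that $y\ge0$ and the first column selected is $x=(a,b)$. Taking coordinatewise absolute values does not increase distance to $y$, and it maps the hull of any pair into the hull of a pair containing $x$. So the second step is optimal. The projection of $y$ onto the rectangle lies in the triangle formed by $x$ and its two neighbors. It also lies in one of the two triangles on the diagonal through $x$. Whichever pair was selected, the third step reaches the global minimum.

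*Nested configurations are listed.* Let $X$ be nested and not collinear. By Lemma 1 and Proposition 1, the columns in every planar flat form an ultrametric triangle or a rectangle. In particular, no three columns are collinear and no triangle is obtuse.

Suppose $X$ contains a rectangle and another column $z$, and restrict to their affine hull. The link at a corner $r$ has nonnegative inner products and three sites on one great circle. By Proposition 1, $z-r$ is orthogonal to the plane of the rectangle. This cannot hold at two different corners.

We may therefore assume that all triangles are ultrametric. The columns are then affinely independent, as is known for ultrametric sets [11]. Indeed, $\|x_i-x_j\|^2\le\tau$ is an equivalence relation for every $\tau\ge0$. For nonzero $\beta$ with sum zero,
$$\Big\|\sum_i\beta_ix_i\Big\|^2=\frac12\int_0^\infty\sum_{\text{classes }C}\Big(\sum_{i\in C}\beta_i\Big)^2d\tau>0 .$$
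Thus any three vectors of an iterated link are the only columns in their span. Lemmas 1 and 2 give:

$(*)$ *If three unit vectors of an iterated link have nonnegative inner products, the smallest of these is attained at least twice.*

Suppose a column is at distances $d_1<d_2<d_3$ from three others. Their inner products in its link are $d_1/(2d_2)$, $d_1/(2d_3)$ and $d_2/(2d_3)$, contrary to $(*)$. So each column sees at most two distances.

Scale the diameter to $1$. Being at distance less than $1$ is an equivalence relation with at least two classes, and each class is now a regular simplex. If there are two classes, or if at most one class is not a singleton, then $X$ is a two-cluster simplex.

Otherwise choose $x,x'$ in one class, $q,q'$ in a second, and $z$ in a third. In the link at $x$:

- $q$ and $q'$ have inner product $t=1-\|q-q'\|^2/2>\frac12$;
- $z$ has inner product $\frac12$ with $q$ and with $q'$;
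- $x'$ has inner product $s=\|x-x'\|/2\in(0,\frac12)$ with $q$, $q'$ and $z$.

Take a further link at $q$. Put $g(\alpha)=\alpha/\sqrt{1-\alpha^2}$ and $h(\alpha)=\sqrt{(1-\alpha)/(1+\alpha)}$. The pairs $q'z$, $q'x'$ and $zx'$ now have the positive inner products
$$h(t)g(\tfrac12),\qquad h(t)g(s),\qquad h(\tfrac12)g(s).$$
Since $g$ increases and $h$ decreases, the second is strictly smallest. This contradicts $(*)$. ∎

### 5.2 Classification for the hyperplane

**Theorem 2.** *For Problem 2 the following are equivalent: $X$ is nested; $X$ is exact; the columns are collinear, form a rectangle, or form a regular simplex.*

*Proof.* Exactness is immediate for collinear columns. It follows from the reflection argument above for rectangles, and from Proposition 3 for regular simplices.

Let $X$ be nested and not collinear. By Proposition 1, the columns in every planar flat form an equilateral triangle or a rectangle. If there is no rectangle, $X$ is a regular simplex.

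Suppose there is a rectangle and another column $z$, and restrict to their affine hull. The link at a corner $r$ contains three coplanar directions, two of which are orthogonal. Three coplanar directions of a cuboctahedron are at mutual angles $\pi/3$, so Proposition 2 shows that the link is split. Hence $z-r$ is orthogonal to the rectangle for every corner $r$, which is impossible. ∎

### 5.3 Classification without constraints

**Theorem 3.** *For Problem 3, $X$ is nested if and only if it is exact, and this holds if and only if one of the following is true.*

1. *$X$ has rank at most two.*
2. *$X$ is equicorrelated.*
3. *$X$ is a box.*
4. *$X$ is a union of mutually orthogonal blocks, each a single column, a fan or a cuboctahedron.*

*Proof.* We first record two links. The link of a cuboctahedron consists of three coplanar directions with absolute cosines $1/3,1/\sqrt3,1/\sqrt3$. The three corresponding acute angles sum to $\pi$, so this link is a fan. The link of a box consists of three coplanar directions with absolute cosines $g(a)g(b)$, $g(a)g(c)$, $g(b)g(c)$, where $g$ is as above. These are equal only for the cube $a=b=c$, whose columns have inner products $\pm1/3$.

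*The listed configurations are exact.* Case 1 is immediate, and case 2 is Proposition 3. For a box only the second step is in question, and the reflection argument of Theorem 1 applies unchanged.

For a cuboctahedron, relabel so that $y_1\ge y_2\ge y_3\ge y_4$ and FS first selects $(e_1-e_4)/\sqrt2$. The planes spanned by columns correspond to the perfect matchings and the triples of $\{1,2,3,4\}$. The squared projection of $y$ onto such a plane is $\frac12\sum(y_i-y_j)^2$ over the matching, or $\frac13\sum(y_i-y_j)^2$ over the pairs in the triple. The matching $14|23$ is best, by rearrangement. The triples $124$ and $134$ dominate $123$ and $234$ term by term. So some optimal plane contains $e_1-e_4$, and FS is exact.

In case 4, the successive reductions of the loss within each block are nonincreasing. Indeed, the best direction of a fan captures at least half the squared norm of any vector in its plane, and all planes and links of a cuboctahedron are fans. The loss adds over the blocks. Hence FS collects the $k$ largest of these reductions in $k$ steps, and no support of size $k$ can do better.

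*Nested configurations are listed.* By Proposition 2, we may assume that $X$ has rank at least four.

Let $\Pi$ be a flat whose columns form a cuboctahedron or a box, and let $z$ be a column outside it. Restrict for the moment to $W=\operatorname{span}(\Pi,z)$, and let $n$ be the unit normal to $\Pi$ in $W$. The link at any column $x\in\Pi$ has three coplanar directions coming from $\Pi$. By Proposition 2, either this link is split, or it is a cuboctahedron and the three directions are at angles $\pi/3$. If it is split, then $z\in\operatorname{span}(x,n)$. Two split links therefore force $z=\pm n$.

If $\Pi$ is a cuboctahedron, all these links are split, by the cosines recorded above. Thus every cuboctahedron in $X$ is orthogonal to all other columns.

Suppose $\Pi$ is a box. Then $W$ contains no cuboctahedron, since a cuboctahedron together with its normal has no flat that is a box. If three columns of $W$ spanned a plane $L$, every rank-three flat of $W$ through $L$ would be split. The box would then have two columns in $L$ and two in $L^\perp$, and so have rank four. Hence no three columns of $W$ are coplanar, and every rank-three flat of $W$ has at most four columns.

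Let $m\ge5$ be the number of columns in $W$. Each link has $m-1$ directions, no four of them coplanar. Proposition 2 leaves two cases.

- If $m=5$, the links at the box columns are split, so $z=\pm n$. Any two box columns form a three-column flat with $z$. It must be split, and so orthonormal. This gives four orthogonal vectors in $\Pi$, which is impossible.
- If $m=7$, every link is a cuboctahedron. Each direction of a cuboctahedron lies in a coplanar triple with angles $\pi/3$. So any two columns lie in a cube and have inner product $\pm1/3$. The Gram matrix $G$ then has $\|G\|_F^2=7+42/9<49/4$. This contradicts the Welch bound $\|G\|_F^2\ge(\operatorname{tr}G)^2/\operatorname{rank}G$, which is Cauchy–Schwarz for the eigenvalues.

Thus no flat of $X$ is a box. Call two columns *bare* if they are not orthogonal and their plane contains no third column. Split configurations and cuboctahedra have no bare pairs.

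If $\{x,x'\}$ is bare, then $\{x,x',z\}$ spans an equicorrelated flat for every other column $z$. So $\{x,z\}$ is bare too, and every triple containing $x$ is equicorrelated with the same $\rho$. Choose signs so that $\langle x,z\rangle=\rho$ for all $z\ne x$. The product of the three inner products in an equicorrelated triple is positive, so all inner products equal $\rho$. This is case 2.

If no pair is bare, any two nonorthogonal columns span a plane with at least three columns. Either this plane lies in a cuboctahedron, or every rank-three flat through it is split. In the second event its columns form a fan orthogonal to all other columns. This is case 4. ∎

## 6. Application: Portfolios with two sectors

**Problem.** Following the portfolio application of [1], we approximate a portfolio $w$ by a $k$-sparse portfolio $\beta$ of total weight one. The assets form two sectors $A$ and $B$, each with at least two members. For $a,b>0$ and $c\ge0$, the loss is
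$$a\|(\beta-w)_A\|^2+b\|(\beta-w)_B\|^2+c\Big(\sum_{l\in B}(\beta_l-w_l)\Big)^2 .$$

**Corollary 1.** *Without short sales, FS is optimal for all $w$ and $k$ if and only if $c\ge|a-b|$. With short sales, this holds if and only if $a=b$ and $c=0$.*

*Proof.* The columns are affinely independent. Their squared distances are $2a$ within $A$, $2b$ within $B$, and $a+b+c$ between the sectors. Apply Theorems 1 and 2. ∎

Unequal sector weights alone thus make greedy selection fail. In the long-only problem, a sufficiently large penalty on sector exposure restores its optimality.

## 7. Application: Subset selection and matching pursuit

**Problem.** We ask when the standard greedy methods of regression and sparse approximation can replace exhaustive search. For linearly independent columns, Theorem 3 reads as follows.

**Corollary 2.** *For $p\ge3$ linearly independent predictors, the best subsets can be chosen nested for every response if and only if the normalized Gram matrix is, up to signs, $(1-\rho)I+\rho\mathbf 1\mathbf 1^{\top}$ with $0\le\rho<1$.*

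For any other such design, under noise with an everywhere positive density, there is an event of positive probability on which every ranking of the predictors misses some best subset. This includes the rankings produced by forward selection and backward elimination.

Orthogonal matching pursuit (OMP) differs from FS in that it adds the unit column most correlated with the current residual.

**Corollary 3.** *OMP returns a best $k$-term approximation for all $y$ and $k$ if and only if $X$ has rank at most two, is equicorrelated, consists of the diagonals of a cube, or is an orthogonal union of single columns and fans invariant under a quarter turn.*

*Proof.* Rank at most two is immediate, so assume rank at least three. Project the columns orthogonally to the current support. For each resulting unit direction $d$, let $L_d$ be the largest length of a projected column in that direction. At residual $r$, OMP maximizes $L_d|\langle r,d\rangle|$, while FS maximizes $|\langle r,d\rangle|$. In the listed cases the numbers $L_d$ are equal at every step, so OMP is a run of FS.

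Conversely, if OMP is always optimal, then $X$ is nested and each choice of OMP is also a choice of FS. Take $y=x+\varepsilon r$, where $x$ is a column and $r$ is a unit vector orthogonal to $x$ in the column span. The ratio of the two maxima at the second step is continuous in $r$, and its values are exactly the numbers $L_d$. The sphere of such $r$ is connected, so these numbers are equal.

For a box this gives $|1-2a^2|=|1-2b^2|=|1-2c^2|$, which forces a cube. A cuboctahedron has lengths $1$ and $\sqrt3/2$, so it is excluded. In case 4 the other blocks have length $1$, so a fan must contain the perpendicular of each of its directions. ∎

## 8. Conclusions

For affinely independent columns, the Euclidean distance is, up to scale, the only quadratic distance on the hyperplane whose sparse projections are greedy. GSHP is thus as general as a method of its kind can be. GSSP extends to two clusters and no further. Without constraints, the principle behind GSHP accounts for all exact nonorthogonal designs of full column rank at least three. Dependent columns add fans, boxes and cuboctahedra.

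Our results concern finitely many real columns and all sparsity levels at once. A nonzero budget $\sum_i\beta_i=\lambda$, positive in Problem 1, rescales to $\lambda=1$. We have not classified the case $\lambda=0$, nor exactness at one prescribed value of $k$.
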